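# The Hardness of Penalized Invariant Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Risk Minimization (IRM) is defined by a bilevel program and trained through a surrogate with a penalty of weight $\lambda$. In a Gaussian latent model, Rosenfeld et al. (2021) gave a simple condition under which the linear bilevel program recovers the optimal invariant predictor. We show that this characterization has no tractable analogue for the surrogate, unless P = NP. In the same model, for every sufficiently large constant $\lambda$, it is NP-hard to decide whether the minimizers are nearly invariant or are almost always wrong once the environmental correlations reverse. This holds on instances where the bilevel program is solved in closed form by the invariant predictor. We also determine how well the surrogate can be minimized. The best polynomial-time approximation ratio is $\Theta(\lambda)$, and it is attained by a convex variant of Empirical Risk Minimization that *never evaluates the penalty*. For the risk-variance penalty the ratio is $\Theta(\sqrt\lambda)$. Finally, for random environments, every $\lambda$ yields either bad global minimizers or exponentially many bad local minimizers.

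## 1 Introduction

A classifier trained by Empirical Risk Minimization (ERM) uses whatever correlations its training data offer, including those that may later disappear or reverse. IRM (Arjovsky et al., 2019) tries to exclude such correlations by comparing several training environments. It asks for a representation on which one classifier is optimal in all of them. Since this bilevel program appears intractable, the constraint is replaced in practice by a gradient penalty.

Rosenfeld et al. (2021) analyzed both formulations in a Gaussian model with $d_e$ environmental features. For the *constrained* problem with *linear* featurizers, they found that success is decided by whether the number of environments $E$ exceeds $d_e$. For the *penalized* problem with *non-linear* featurizers, they constructed a nearly optimal predictor that fails under distribution shift. Their linear experiment uses a third combination, the penalized problem with linear featurizers, and they report that optimization was unstable. One might expect their linear theorem to extend to this case, with a quantitative general-position condition in place of the count of environments.

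We prove that no efficiently checkable condition characterizes success in this case, unless P = NP. The problem is convex at $\lambda=0$ and has a closed-form solution at $\lambda=\infty$, but it is NP-hard at every large finite $\lambda$. Thus *the relaxation is harder than the program it relaxes*. Our lower bound on the approximation ratio matches, up to a constant, the ratio achieved by a convex program that only minimizes risks. In the worst case, then, no efficient algorithm substantially improves over risk minimization even when judged by IRM's own objective. We prove equally tight results for two alternative penalties. We also show that the mechanism behind the hardness creates exponentially many bad local minima when the environments are random.

## 2 Related work

Most theory for this model concerns how many environments are needed to identify the invariant predictor (Rosenfeld et al., 2021; Wald et al., 2021; Chen et al., 2022; Wang et al., 2022). Kamath et al. (2021) showed that restricting IRM to linear classifiers can admit non-invariant solutions, even at $\lambda=\infty$. That failure does not occur in our instances. Zhang et al. (2022) and Chen et al. (2023) document difficulties in optimizing invariance penalties. It is also known that small risk forces a small penalty; see Yoshida & Slavakis (2025). We use a version of this observation in Theorem 5.2 and in part 1 of Theorem 6.1.

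The closest computational result is due to Gu et al. (2025), who prove that finding a non-trivial invariant set of covariates in linear regression is NP-hard. Zhou et al. (2026) obtain hardness of invariant subspace recovery from a sparse recovery hypothesis. In both works, finding the invariant structure is itself hard. Here it takes only linear algebra, and all of the difficulty comes from the penalty. To our knowledge, ours are the first hardness results for these objectives at a fixed penalty weight, and the first tight approximation ratios.

Our reduction encodes Label Cover by linear constraints, following Arora et al. (1997). It is related in spirit to hardness results for concave sparsity penalties (Chen et al., 2017). Our count of local minima uses a form of the neighborliness of random polytopes (Donoho & Tanner, 2005).

## 3 Model and Informal Results

We use the model of Rosenfeld et al. (2021) with balanced labels and unit variances. In environment $e\in\{1,\dots,E\}$, the label $y$ is uniform on $\{\pm1\}$. Given $y$, the invariant and environmental features are independent, with

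$$z_c\sim\mathcal N(y\mu_c,I_{d_c}),\qquad z_e\sim\mathcal N(y\mu_e,I_{d_e}).$$

The observation is an injective linear function of $(z_c,z_e)$. A linear predictor is therefore a vector $\theta=(a,w)$ with logit $a\cdot z_c+w\cdot z_e$. Put $A=\|\mu_c\|^2>0$ and $\nu_e=(\mu_c,\mu_e)$. The logit multiplied by the label is

$$S_e\sim\mathcal N(m_e,v),\qquad m_e=\theta\cdot\nu_e,\quad v=\|\theta\|^2 .$$

The risk in environment $e$ is $R^e(\theta)=\mathbb E\,\ell(S_e)$, where $\ell(s)=\log(1+e^{-s})$. We write $R$ for its average over the training environments.

**Definition 1.** The *optimal invariant predictor* is $\theta^*=(2\mu_c,0)$. Its logistic risk $R^*$ and its 0-1 risk $\mathrm{err}^*$ are the same in every environment. The *reversed error* of a predictor is its average 0-1 risk over the environments with means $-\mu_1,\dots,-\mu_E$.

**Remarks on the model.** All risks are population risks, and algorithms are given the means exactly. Our lower bounds therefore owe nothing to sampling error or to the unknown observation map. As the labels are balanced, we take predictors to have no intercept.

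Our first result concerns deciding whether the penalized objective works.

**Theorem 3.1 (Informal, Success).** *For every large constant $\lambda$, it is NP-hard to decide whether penalized linear IRM nearly recovers $\theta^*$ or has reversed error near 1, even when $E>d_e$.*

The same reduction determines how well the objective can be minimized.

**Theorem 3.2 (Informal, Approximation).** *Unless P = NP, the best polynomial-time approximation ratio for penalized linear IRM is $\Theta(\lambda)$.*

Finally, we consider environments that are not chosen adversarially.

**Theorem 3.3 (Informal, Random environments).** *For $E=O(d_e)$ Gaussian means with a shared bias, and for every $\lambda$, either all global minimizers fail under reversal or $2^{\Omega(d_e)}$ local minimizers do.*

**Extensions to other objectives.** Appendix E proves analogues of the first two results for penalties on the variance and the standard deviation of the risks. The optimal ratios are $\Theta(\sqrt\lambda)$ and $\Theta(\lambda)$, respectively.

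## 4 Background on IRM and its Penalty

**The two objectives.** For a featurizer $\Phi$ and a classifier $\hat\beta$, constrained IRM is

$$\min_{\Phi,\hat\beta}\ \frac1E\sum_e R^e(\Phi,\hat\beta)\quad\text{s.t.}\quad \hat\beta\in\arg\min_\beta R^e(\Phi,\beta)\ \text{ for all } e. \tag{1}$$

The penalized version replaces each constraint by the term $\lambda\|\nabla_{\hat\beta}R^e\|^2$. The scale of $\hat\beta$ must be fixed, since otherwise shrinking $\Phi$ and enlarging $\hat\beta$ removes the penalty. We follow Arjovsky et al. (2019) and take $\Phi$ scalar and $\hat\beta=1$. This gives the objective known as IRMv1:

$$J_\lambda(\theta)=R(\theta)+\lambda P(\theta),\qquad P(\theta)=\frac1E\sum_eG_e^2,\qquad G_e=\mathbb E\,\frac{S_e}{1+e^{S_e}}. \tag{2}$$

Matrix featurizers with $\|\hat\beta\|=1$ give the same optimal predictors. Indeed, $\|\nabla_{\hat\beta}R^e\|^2\ge(\hat\beta\cdot\nabla_{\hat\beta}R^e)^2=G_e^2$, with equality for $\Phi=\hat\beta\theta^\top$. The function $J_\lambda$ is continuous and coercive, and we write $\mathrm{OPT}$ for its minimum.

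**Two ways to avoid the penalty.** Define the *surplus* of environment $e$ by

$$t_e=m_e-v/2 .$$

Lemma F.1 shows that $G_e$ has the sign of $t_e$, and that it tends to zero exponentially fast as $t_e\to+\infty$. An environment thus incurs little penalty if it is *calibrated* ($t_e\approx0$) or *saturated* ($t_e\gg1$). The constraint in (1) permits only the first option, which makes (1) easy.

**Proposition 4.1.** *Let $p$ be the point of least norm in the affine hull of $\mu_1,\dots,\mu_E$. Over linear featurizers, the unique optimal predictor for (1) is $(2\mu_c,2p)$. In particular, it is $\theta^*$ whenever the means affinely span $\mathbb R^{d_e}$.*

For linearly independent means, this is the predictor constructed by Rosenfeld et al. (2021). Generic means affinely span exactly when $E>d_e$, which recovers their threshold.

## 5 The Hardness of Penalized IRM in the Linear Regime

At finite $\lambda$, a minimizer must choose which environments to calibrate and which to saturate. We show that this choice can encode any problem in NP.

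**Theorem 5.1 (Lower bound).** *Fix a rational $\mu_c\ne0$ and $\epsilon>0$. There are constants $C$ and $\lambda_0$ such that the following holds for every fixed $\lambda\ge\lambda_0$. Given rational means $\mu_1,\dots,\mu_E$ that affinely span $\mathbb R^{d_e}$ and have norm $O_\lambda(\sqrt{d_e})$, it is NP-hard to distinguish between:*

1. ***Failure.*** *$\mathrm{OPT}\le C/\lambda$, and every minimizer of $J_\lambda$ has reversed error at least $1-\epsilon$.*
2. ***Success.*** *$\mathrm{OPT}\ge R^*-\epsilon$, and every minimizer lies within distance $\epsilon$ of $\theta^*$ and has reversed error at most $\mathrm{err}^*+\epsilon$.*

In both cases the constrained problem returns $\theta^*$. The reduction maps unsatisfiable instances to Success. Consequently, unless NP = coNP, some successful instances do not even have short certificates of success.

The gap in Theorem 5.1 is as large as it can be, up to a constant.

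**Theorem 5.2 (Matching algorithm).** *Let $\lambda\ge1$. If $\hat\theta$ minimizes the convex function*

$$U(\theta)=\frac1E\sum_e\big[R^e(\theta)+R^e(\theta)^2\big]$$

*to within a factor $1.04$, then $J_\lambda(\hat\theta)\le5\lambda\cdot\mathrm{OPT}$. Such a $\hat\theta$ can be found in time polynomial in the input length and $\max_e\|\nu_e\|$.*

**Corollary 5.3.** *There is an absolute constant $c>0$ such that, for every large fixed $\lambda$ and for polynomially bounded means, $\mathrm{OPT}$ can be approximated within a factor $5\lambda$ in polynomial time, and approximating it within a factor $c\lambda$ is NP-hard.*

The guarantee of Rosenfeld et al. (2021) excludes a null set of degenerate environments. Our two cases are not confined to such a set. The objective is continuous in the means and variances and is locally uniformly coercive. After doubling $C$ and $\epsilon$, each case therefore survives all sufficiently small perturbations of these parameters.

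We sketch the lower bound here. Both theorems are proved in Appendix C.

*Proof sketch.* From a Label Cover instance we build a polytope and a list of linear forms, called probes. If the instance is satisfiable, some point of the polytope gives every probe the value 0 or 1. Otherwise, every point gives at least half of the probes a value of order $1/T$. We take $T\approx2\log\lambda$ and turn each probe into an environment whose surplus is about $T$ times its value. In the first case, every probe can be calibrated or saturated. In the second, half of them have surplus of order 1 and pay a penalty of order $\lambda$.

The probes make up a fraction $\Theta(1/\lambda)$ of the environments. Nearly all the others are copies of one main environment, whose environmental features can be exploited only near a scaled copy of the polytope. If the instance is satisfiable, exploiting them brings the objective down to $O(1/\lambda)$. If it is not, the penalty on the probes outweighs the gain, and the minimizer stays near $\theta^*$. ∎

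## 6 The Landscape of Penalized IRM under Random Environments

The choice between calibration and saturation also shapes the objective on typical inputs. We use the prior from the simulations in Appendix C.4 of Rosenfeld et al. (2021), where $b\sim\mathcal N(0,I)$ and $\tau=2$.

**Theorem 6.1.** *Fix $\mu_c\ne0$, $\tau>0$, $\alpha>1$ and $\epsilon>0$. Write $d=d_e$, and suppose that $d<E\le\alpha d$ and $d/2\le\|b\|^2\le2d$. Draw the means independently from $\mathcal N(b,\tau^2I)$. There is a constant $c>0$ such that, with probability $1-o(1)$ as $d\to\infty$, the constrained problem returns $\theta^*$ and the following hold:*

1. *For every $\lambda\le e^{(1-\epsilon)\|b\|^2}$, all global minimizers of $J_\lambda$ have reversed error $1-o(1)$.*
2. *For every $\lambda\ge e^{(1/2+\epsilon)\|b\|^2}$, there are $2^{cd}$ disjoint compact regions on each of which $J_\lambda$ attains its minimum only in the interior. All these local minimizers have reversed error $1-o(1)$.*

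For $\epsilon\le1/4$ the two ranges cover every $\lambda$. Part 1 says that the global minimizer can be correct only when the weight is exponentially large. Part 2 says that any such weight creates exponentially many bad local minimizers, which no further increase removes. The proof is in Appendix D.

*Proof sketch.* Apply Proposition 4.1 to a subset $I$ of at most $d/2$ environments. The resulting predictor is calibrated on $I$ and relies on the environmental features. Suppose it also saturates all other environments. Then no environment can change its status without crossing a barrier in the penalty, so there is a local minimizer with the same pattern. The relevant subsets $I$ are faces of the convex hull of the means. We show that most sets of $\kappa d$ environments lie in a suitable face, for a small constant $\kappa$. This requires exponentially many faces. ∎

## 7 Conclusion

The linear guarantee for IRM depends on imposing the constraint exactly. At a finite penalty weight, success is NP-hard to recognize, and efficient optimization has essentially the same worst-case guarantee as convex risk minimization. These are limitations of the objectives, since the invariant predictor remains easy to compute in every instance above. Our analysis uses the saturation of the logistic loss and does not cover the squared loss. It also leaves open the leading constant in Corollary 5.3.

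## A Additional Notation

We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. The variable $Z$ is standard Gaussian, with density $\phi$ and tail $Q(s)=\mathbb P(Z>s)$. We write $R^\circ(\theta)$ for the risk in the environment whose environmental mean is zero. For fixed $v$, the risk is strictly decreasing and 1-Lipschitz in $m_e$.

## B Proof of Proposition 4.1

If $(\Phi,\hat\beta)$ is feasible, the derivative of each risk along $\hat\beta$ vanishes, so $G_e=0$ for all $e$. Conversely, if all $G_e$ vanish, then the scalar featurizer $\theta$ with $\hat\beta=1$ is feasible by convexity. By Lemma F.1(a), feasibility is thus equivalent to $\theta\cdot\nu_e=\|\theta\|^2/2$ for all $e$.

Let $\bar p=(\mu_c,p)$. It is an affine combination of the $\nu_e$, and $\bar p\cdot\nu_e=\|\bar p\|^2$ for all $e$. Hence $2\bar p$ is feasible. Any feasible $\theta$ satisfies $\theta\cdot\bar p=\|\theta\|^2/2$, so $\|\theta\|\le2\|\bar p\|$, with equality only at $2\bar p$. The risk of a feasible $\theta$ is the Bayes logistic risk for the two classes $\mathcal N(\pm\|\theta\|/2,1)$. This is strictly decreasing in $\|\theta\|$. ∎

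## C Results from Section 5

### C.1 Proof of Theorem 5.1

A Label Cover instance is a bipartite graph without isolated vertices, together with a map $\pi_{ij}:[k]\to[k]$ for every edge $(i,j)$. A labeling of the vertices by $[k]$ satisfies this edge if $\pi_{ij}$ sends the label of $i$ to the label of $j$. We use the following theorem (Arora et al., 1998; Raz, 1998).

> For every $\rho>0$ there is a $k$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\rho$ of them.

We first convert it into a statement about linear forms.

**Lemma C.1.** *For every integer $T\ge1$ there is an integer $M$ for which the following problem is NP-hard. The input is two lists of linear forms in $x=(x_0,\dots,x_{n-1})$, called probes and walls. Each form has at most $M$ non-zero coefficients, all equal to $\pm1$, and the walls span the space of linear forms. The task is to distinguish between:*

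- ***Integral.*** *Some $x\in\{0,1\}^n$ with $x_0=1$ gives every probe and wall a value in $\{0,1\}$, and gives the value 1 to exactly a fraction $1/T$ of the probes.*
- ***Flat.*** *Whenever $x\in\mathbb R^n$ has $x_0=1$ and the average of $h(x)_-$ over the walls $h$ is at most $1/M$, at least half of the probes take values in $[\frac1{2T},\frac2T]$.*

*Proof.* Put $\beta=1/(100T)$ and take Label Cover with $\rho=\beta/40$. Set $\eta=\beta/(4k)$ and $M=8(3k+3)/\eta$. The variables are $x_0$ and one variable $x_{i,l}$ for each vertex $i$ and label $l$. Each edge $(i,j)$ contributes the $3k+3$ walls

$$x_{i,l},\quad x_{j,l},\quad x_{j,\pi_{ij}(l)}-x_{i,l}\quad(l\in[k]),\qquad \pm\Big(x_0-\sum_lx_{i,l}\Big),\qquad x_0-\sum_lx_{j,l}.$$

It also contributes the probe $\sum_{l:\,\omega(l)=1}x_{i,l}$ for each function $\omega:[k]\to[T]$. The walls span, and the construction takes polynomial time because $k$ and $T$ are constants.

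The indicator vector of a satisfying labeling, with $x_0=1$, witnesses the Integral case.

Now suppose no labeling satisfies more than a fraction $\rho$ of the edges, and let $x$ satisfy the hypothesis of the Flat case. Call an edge *sound* if all its walls are at least $-\eta$. By Markov's inequality, at most $1/8$ of the edges are unsound. On a sound edge, both $\sum_l|x_{i,l}|$ and $\sum_l|x_{j,l}|$ are at most $1+\eta+2k\eta\le2$.

Call an edge *peaked* if $\max_lx_{i,l}\ge\beta$. Give each left vertex $i$ a label maximizing $x_{i,l}$. Give each right vertex $j$ a uniformly random label from $\{l:x_{j,l}\ge\beta/2\}$, or any label if this set is empty. On a sound and peaked edge, this set has at most $4/\beta$ elements and contains the image of the label of $i$. The edge is then satisfied with probability at least $\beta/4$. Such edges therefore make up a fraction at most $4\rho/\beta=1/10$. Hence at least $3/4$ of the edges are sound and not peaked.

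For each of these edges, a uniformly random probe has mean in $[(1-\eta)/T,(1+\eta)/T]$. Its variance is at most $\sum_lx_{i,l}^2/T\le2\beta/T$. By Chebyshev's inequality, it deviates from its mean by more than $1/(4T)$ with probability at most $32\beta T<1/3$. So a fraction at least $\frac34\cdot\frac23=\frac12$ of all probes lies in the stated interval. ∎

We now prove the theorem. We choose a large constant $D$ depending on $\mu_c$ and $\epsilon$, and then take $\lambda_0$ sufficiently large in terms of $D$, $\mu_c$ and $\epsilon$.

**Construction.** Apply Lemma C.1 with $T=\lceil2\log\lambda\rceil$. Put $d_e=n$, $K=\lceil\sqrt{\lambda n}\,\rceil$ and $N=\lfloor\lambda/D\rfloor$. Identify the weights $w$ with $x=Kw$. For a linear form $h$, let $[h]$ be the environment whose mean is defined by

$$w\cdot\mu_{[h]}=T\,h(x)-\tfrac A2x_0\qquad\text{for all } w .$$

Its surplus is

$$t_{[h]}=t_0+T\,h(x),\qquad\text{where}\quad t_0:=a\cdot\mu_c-\tfrac v2-\tfrac A2x_0\le\tfrac A2(1-x_0). \tag{3}$$

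The inequality holds because $a\cdot\mu_c-\|a\|^2/2\le A/2$. Repeat environments, uniformly within each group, to obtain these proportions:

| Group | Environments | Fraction |
|---|---|---|
| main | $[x_0]$ | $1-3/N$ |
| anchor | $[0]$ | $1/N$ |
| probes | $[h]$ for each probe $h$ | $1/N$ |
| walls | $[Mh]$ for each wall $h$ | $1/N$ |

This needs polynomially many environments. The means are rational and have norm $O_\lambda(\sqrt n)$. They affinely span, because the differences $\mu_{[Mh]}-\mu_{[0]}$ span.

**The Integral case gives Failure.** Take $a=\mu_c$ and the witness $x$. Then $\|w\|^2\le1/\lambda$ and $t_0=-\|w\|^2/2$. The form defining each environment takes a non-negative integer value. We apply Lemma F.1.

- If the value is 0, then $|G_e|\le1/\lambda$, so $R^e+\lambda G_e^2\le\log2+2/\lambda\le1$.
- Otherwise $t_e\ge T-\frac12$. Then $G_e^2\le R^e\le2/\lambda^2$, so $R^e+\lambda G_e^2\le4/\lambda$.

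The main environment is of the second kind. Hence

$$\mathrm{OPT}\le\frac3N+\frac4\lambda\le\frac{6D+4}\lambda .$$

For large $\lambda$, Lemma F.2 shows that every minimizer has reversed error at least $1-\epsilon$.

**The Flat case gives Success.** Let $\theta$ be a minimizer, so that $J_\lambda(\theta)\le J_\lambda(\theta^*)=R^*<1$. Then $G_{\rm main}^2\le2/\lambda$. In each other group, the average of $G_e^2$ is at most $N/\lambda\le1/D$.

*Step 1: the norm is bounded.* If $x_0\ge0$, the anchor has $m_e\le a\cdot\mu_c\le\sqrt{Av}$. If $x_0<0$, the main environment satisfies the same bound. Both have risk at most 2, by Lemma F.1(c). Lemma F.1(d) now bounds $v$ in terms of $A$ alone. By Lemma F.1(a), there is thus a constant $c=c(A)>0$ such that

$$|G_e|\ge c\,|t_e|\,e^{-(t_e)_+}\qquad\text{for all } e. \tag{4}$$

*Step 2: the anchor is calibrated.* For large $\lambda$, (4) gives $t_{\rm main}\ge-1$. By (3), $t_{\rm main}\le\frac A2+(T-\frac A2)x_0$. Since $T\ge A+1$, we get $x_0\ge-1$, and hence $t_0\le A$. Applying (4) to the anchor yields

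$$|t_0|\le\delta:=\frac{e^A}{c\sqrt D}.$$

Choose $D$ so large that $\delta\le\min(A/2,1/20)$. Then (3) gives $x_0\le1+2\delta/A\le2$.

*Step 3: the main environment is calibrated.* Suppose that $|t_{\rm main}|>\delta$. Then (4) gives $e^{(t_{\rm main})_+}\ge c\delta\sqrt{\lambda/2}$. For large $\lambda$ it follows that $x_0=(t_{\rm main}-t_0)/T\ge1/5$.

For a wall $h$, (3) and (4) give $TM\,h(x)_-\le|G_{[Mh]}|/c+\delta$. The average of the right side is at most $2\delta$. So the average of $h(x/x_0)_-$ over the walls is at most $10\delta/(TM)\le1/M$.

By flatness, at least half of the probes satisfy $T\,h(x)\in[x_0/2,2x_0]\subseteq[1/10,4]$. Their surplus lies in $[1/20,5]$. By (4), the average of $G_e^2$ over the probes is at least $c^2e^{-10}/800$. This exceeds $1/D$ when $D$ is large, a contradiction.

*Step 4: conclusion.* Steps 2 and 3 give $T|x_0|\le2\delta$, so $|w\cdot\mu_{\rm main}|\le2\delta$. Therefore

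$$R^*\ge\mathrm{OPT}\ge(1-3/N)\big(R^\circ(\theta)-2\delta\big).$$

Our choices of $D$ and $\lambda_0$ make $\delta$ and $1/N$ as small as we wish. Lemma F.3 then makes $R^*-\mathrm{OPT}$ and $\|\theta-\theta^*\|$ as small as we wish. Finally, the reversed error is at most

$$Q\Big(\frac{a\cdot\mu_c-2\delta}{\|\theta\|}\Big)+\frac3N,$$

which can likewise be brought within $\epsilon$ of $Q(\sqrt A)=\mathrm{err}^*$. ∎

### C.2 Proof of Theorem 5.2

Each $R^e$ is convex and non-negative, so $U$ is convex. Lemma F.1(c) gives $G_e^2\le R^e+(R^e)^2$, and hence $J_\lambda\le2\lambda U$. The same lemma gives

$$(R^e)^2\le R^e\log2+R^e|G_e|\le R^e\log2+\tfrac12(R^e)^2+\tfrac12G_e^2 .$$

Thus $U\le(1+2\log2)R+P\le2.39\,J_\lambda$. Combining the two comparisons,

$$J_\lambda(\hat\theta)\le2\lambda\cdot1.04\cdot2.39\cdot\mathrm{OPT}\le5\lambda\cdot\mathrm{OPT}.$$

For the running time, let $B=1+\max_e\|\nu_e\|$. By Lemma F.1(d), $\min U\ge e^{-O(B^2)}$, and the minimizers have norm at most $e^{O(B^2)}$. The ellipsoid method therefore needs polynomially many evaluations of $U$, each to polynomially many bits. These are one-dimensional Gaussian integrals, which can be computed to that precision in polynomial time. ∎

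Corollary 5.3 follows from the two theorems with $\|\mu_c\|=1$ and $\epsilon=R^*/2$.

## D Proof of Theorem 6.1

Write $\mu_e=b+\tau g_e$. Implicit constants may depend on $\mu_c$, $\tau$ and $\alpha$, and "with high probability" means with probability $1-o(1)$. With high probability, $\max_e\|\nu_e\|=O(\sqrt d)$.

We use two standard facts about an $m\times n$ standard Gaussian matrix $H$. Each fails with probability at most $2e^{-s^2/2}$.

- For a closed set $\mathcal T$ of unit vectors in $\mathbb R^m$, we have $\min_{\zeta\in\mathcal T}\|H^\top\zeta\|\ge\sqrt{n-1}-\mathbb E\max_{\zeta\in\mathcal T}\zeta\cdot z-s$, where $z\sim\mathcal N(0,I_m)$ (Gordon, 1988).
- If $m\le n$, all singular values of $H$ lie within $\sqrt m+s$ of $\sqrt n$ (Davidson & Szarek, 2001).

Put $\Gamma=\log^2d$. Call a set $I$ of at most $d/2$ environments *good* if it has these two properties:

1. There are weights $(\gamma_e)_{e\in I}$ with $\sum\gamma_e=1$ and $\sum|\gamma_e|\le d^2$, such that $\bar p=\sum\gamma_e\nu_e$ has norm $B\in[\|b\|/2,\ \|b\|+\log d]$.
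2. Some $\theta_I$ with $\|\theta_I\|^2\ge4B^2-1$ has $t_e=0$ on $I$ and $t_e\ge\Gamma$ outside $I$.

The first lemma shows that each good set supplies one region.

**Lemma D.1.** *Let $d$ be large, and suppose $\max_e\|\nu_e\|=O(\sqrt d)$ and $\lambda\ge e^{(1/2+\epsilon)\|b\|^2}$. If $I$ is good, then the region*

$$\Omega_I=\big\{\theta:\ |t_e|\le1/(2d^2)\text{ for }e\in I,\quad t_e\ge1\text{ for }e\notin I\big\}$$

*is compact. All minimizers of $J_\lambda$ on it are interior and have reversed error $1-o(1)$.*

*Proof.* On $\Omega_I$ we have $\theta\cdot\bar p-v/2=\sum\gamma_et_e\ge-1/2$. Equivalently, $\|\theta-\bar p\|^2\le B^2+1$. So $v\le4B^2+2$, and $\Omega_I$ is compact.

If any defining inequality is tight, Lemma F.1(a) gives $P\ge d^{-9}e^{-B^2}$. At the point $\theta_I\in\Omega_I$, Lemma F.1(a,b) gives $R\le2e^{-B^2/2}$ and $P\le2e^{-B^2-\Gamma}$. By the bound on $\lambda$, we get $J_\lambda(\theta_I)<\lambda d^{-9}e^{-B^2}$. Every minimizer on $\Omega_I$ thus has $P<d^{-9}e^{-B^2}$, and so is interior.

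At such a minimizer, $|G_e|\le e^{-B^2/2}$ for all $e$. For $e\notin I$, Lemma F.1(a) forces $m_e\ge v/8+t_e\ge B^2/2-O(\log d)=\Omega(d)$. Since $\|\nu_e\|=O(\sqrt d)$, it follows that $v=\Theta(d)$. For $e\in I$ we then have $m_e\ge v/2-1=\Omega(d)$ as well. So $m_e/\sqrt v=\Omega(\sqrt d)$ for every $e$, and Lemma F.2 applies. ∎

The second lemma shows that good sets are plentiful.

**Lemma D.2.** *There is a constant $\kappa\in(0,1/4]$ such that any fixed set $I_0$ of $k=\lfloor\kappa d\rfloor$ environments is contained in a good set with high probability.*

*Proof.* Let $\hat b=b/\|b\|$ and $\xi_e=\hat b\cdot g_e$. Let $H$ be the $E\times(d-1)$ Gaussian matrix whose rows are the components of the $g_e$ orthogonal to $b$. We choose three constants in order: $\eta\in(0,1)$ small in terms of $\alpha$, then $L$ large, then $\kappa$ small.

*Step 1: a supporting direction.* We claim that, with high probability, some $x\perp b$ with $\|x\|\le\eta$ satisfies

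$$(\hat b+x)\cdot g_e=-L\quad(e\in I_0),\qquad(\hat b+x)\cdot g_e\ge1-L\quad(e\notin I_0). \tag{5}$$

Put $r_e=\mathbf 1\{e\notin I_0\}-L-\xi_e$. Let $\Pi$ be the projection onto the cone $\mathcal C=\{\zeta\in\mathbb R^E:\zeta_e\ge0\text{ for }e\notin I_0\}$. If no such $x$ exists, convex separation gives a unit vector $\zeta\in\mathcal C$ with $\zeta\cdot r>\eta\|H^\top\zeta\|$.

Let $W=\mathbb E_z\|\Pi(r+z)\|^2$. This is a sum of independent terms with bounded variances, and

$$\mathbb EW\le d\Big(\kappa(L^2+2)+\alpha\,\mathbb E(1-L+\sqrt2Z)_+^2\Big).$$

Choose $L$ and $\kappa$ to make the right side at most $\eta^2d/32$. Then $W\le\eta^2d/16$ with high probability.

Let $\mathcal T$ be the set of unit vectors $\zeta\in\mathcal C$ with $\zeta\cdot r\ge0$. On this set, $\zeta\cdot z\le\|\Pi(r+z)\|$, and by Jensen's inequality $\zeta\cdot r\le\|\Pi r\|\le\sqrt W$. As $H$ is independent of $r$, Gordon's bound gives $\|H^\top\zeta\|\ge\sqrt d/2$ throughout $\mathcal T$, with high probability. Then $\zeta\cdot r\le\eta\sqrt d/4<\eta\|H^\top\zeta\|$ on $\mathcal T$, which proves the claim.

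*Step 2: the set $I$.* Minimize $\|w\|^2$ subject to $w\cdot\mu_e=1$ on $I_0$ and $w\cdot\mu_e\ge1$ elsewhere. By (5), the point $w_0=(\hat b+x)/(\|b\|-\tau L)$ is feasible, with slack at least $\tau/\|b\|$ outside $I_0$. Let $w^*$ be the solution and $I$ its set of tight constraints. Put $p=w^*/\|w^*\|^2$ and $u=p/\|p\|$. The optimality conditions give

$$p=\sum_{e\in I}\gamma_e\mu_e,\qquad\sum_{e\in I}\gamma_e=1,\qquad\gamma_e\ge0\ \text{ for } e\in I\setminus I_0 .$$

On $I$ we have $p\cdot\mu_e=\|p\|^2$, so $u\cdot g_e$ takes a common value $L'$. The average of the $g_e$ over $I_0$ has norm $O(1)$ with high probability, so $L'=O(1)$. Moreover,

$$u\cdot b+\tau L'=\|p\|\ge\frac1{\|w_0\|}\ge\frac{\|b\|-\tau L}{\sqrt{1+\eta^2}} .$$

For large $d$, this shows that $\|u-\hat b\|\le2\eta$. It also shows that $B=(A+\|p\|^2)^{1/2}$ lies in the range required by property 1.

*Step 3: size and weights.* The singular value bound gives

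$$\sum_{e\in I}(\xi_e-L')^2\le\sum_e\big((\hat b-u)\cdot g_e\big)^2\le36\eta^2\alpha d .$$

If $|I|>d/2$, then at least $d/4$ of the $\xi_e$ lie in one interval of length $24\eta\sqrt\alpha$. For small $\eta$, the Glivenko–Cantelli theorem rules this out with high probability. So $|I|\le d/2$.

Next,

$$1+\frac\tau{\|b\|}\sum_{e\in I\setminus I_0}\gamma_e\le w_0\cdot p=O(1),$$

so these weights sum to $O(\sqrt d)$. It follows that $\|\sum_{e\in I_0}\gamma_e\mu_e\|=O(d)$. With high probability, the rows of $H$ indexed by $I_0$ have least singular value at least $\sqrt d/4$. Projecting orthogonally to $b$ shows that $(\gamma_e)_{e\in I_0}$ has Euclidean norm $O(\sqrt d)$. Hence $\sum|\gamma_e|=O(d)$, and property 1 holds.

*Step 4: saturating the other environments.* Condition on $I$ and $(g_e)_{e\in I}$. These determine $p$, $u$ and $L'$, and we may assume that the bounds above on $|I|$, $\|p\|$ and $L'$ hold. A set is the tight set exactly when the program restricted to it has a solution that makes all its constraints tight and satisfies the other constraints strictly. Therefore the remaining $g_e$ are independent standard Gaussians, conditioned only on $u\cdot g_e>L'$.

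Let $S=\{e\notin I:\ p\cdot\mu_e-\|p\|^2\le\Gamma\}$. Since $p\cdot\mu_e-\|p\|^2=\tau\|p\|(u\cdot g_e-L')$, each $e\notin I$ belongs to $S$ with probability $O(\Gamma/\sqrt d)$. So $|S|\le d^{2/3}$ with high probability.

Let $V$ be the orthogonal complement of $b$ and $(g_e)_{e\in I}$. Its dimension $d'$ is at least $d/2-1$. For $e\notin I$, let $q_e$ be the projection of $g_e$ onto $V$. As $u\perp V$, these are independent standard Gaussians in $V$, and they are independent of $S$. With high probability, $\|\sum_{e\in S}q_e\|\le2d^{5/6}$, and simultaneously for all $e\notin I$,

$$\|q_e\|^2\ge d'/2,\qquad\Big|q_e\cdot\sum_{e'\in S\setminus\{e\}}q_{e'}\Big|\le d^{5/6}\log d .$$

Put $\Delta=\frac{2\Gamma}{\tau d'}\sum_{e\in S}q_e$. Then $\Delta\perp p$ and $\|\Delta\|=o(1)$. The quantity $(p+\Delta)\cdot\mu_e-\|p\|^2$ is zero on $I$ and at least $\Gamma-o(1)$ outside $I$. Finally, set

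$$\theta_I=2s\,(\mu_c,\ p+\Delta),\qquad s=\frac{B^2}{B^2+\|\Delta\|^2}.$$

Then $\|\theta_I\|^2=4sB^2\ge4B^2-1$ and $t_e=2s\big((p+\Delta)\cdot\mu_e-\|p\|^2\big)$. This gives property 2. ∎

*Proof of Theorem 6.1.* The means affinely span almost surely, so Proposition 4.1 settles the constrained problem.

1. At $\theta=(2\mu_c,2b)$ we have $v=4(A+\|b\|^2)$ and $t_e=2\tau\,b\cdot g_e$. With high probability $\max_e|t_e|=o(d)$. Lemma F.1(a,b) then gives $\mathrm{OPT}\le e^{-\|b\|^2/2+o(d)}+\lambda e^{-\|b\|^2+o(d)}=o(1)$. Apply Lemma F.2.
2. By Lemma D.2 and Markov's inequality, with high probability at least half of all $k$-sets lie in good sets. The number of good sets is then at least $\frac12\binom Ek\big/\binom{\lfloor d/2\rfloor}k\ge2^{k-1}$. Their regions $\Omega_I$ are disjoint, and Lemma D.1 applies to each. ∎

## E Extensions to Alternative Objectives

Let $\mathrm{sd}(\theta)$ be the standard deviation of $R^e(\theta)$ over a uniformly random training environment. Consider

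$$J^{(q)}_\lambda=R+\lambda\,\mathrm{sd}^q,\qquad q\in\{1,2\}.$$

The case $q=2$ is V-REx (Krueger et al., 2021), and $q=1$ is the objective of Xie et al. (2020). In this section $\mathrm{OPT}$ denotes the minimum of $J_\lambda^{(q)}$.

**Theorem E.1.** *Theorem 5.1 holds for $J^{(q)}_\lambda$, with $13\lambda^{-1/q}$ in place of $C/\lambda$. Conversely, for $\lambda\ge1$ an $O(\lambda^{1/q})$-approximation can be found in the running time of Theorem 5.2.*

*Proof of the upper bound.* For $q=1$, minimize the convex function $\frac1E\sum_e(R^e)^2=R^2+\mathrm{sd}^2$. This suffices because

$$\sqrt{R^2+\mathrm{sd}^2}\le J^{(1)}_\lambda\le(1+\lambda)\sqrt{R^2+\mathrm{sd}^2}.$$

For $q=2$, minimize the convex function $R+\frac\lambda E\sum_e(R^e)^2=J^{(2)}_\lambda+\lambda R^2$. Its minimizer has objective value at most $\mathrm{OPT}+\lambda\,\mathrm{OPT}^2$. The zero predictor has value $\log2$. The smaller of these is at most $(1+\sqrt\lambda)\,\mathrm{OPT}$.

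Solving either convex program to within a constant factor changes only the constant. ∎

*Proof of the lower bound.* Put $\rho=\lambda^{-1/q}$, so that the objective is $R+(\mathrm{sd}/\rho)^q$. For large $\lambda$, choose a rational $B>0$ such that an environment with $\|\mu_e\|=B$ has Bayes risk in $[10\rho,11\rho]$. Apply Lemma C.1 with $T=\lceil288/\rho^2\rceil$. Put $d_e=n$ and $K=\lceil\sqrt n/\rho\rceil$.

Identify $w$ with $x$ through $x_0=w_0/(2B)$ and $x_i=Kw_i$ for $i\ge1$. Let $\langle h\rangle$ be the environment defined by

$$w\cdot\mu_{\langle h\rangle}=Bw_0+H\,h(x),$$

where $H$ is a large integer depending only on $\lambda$ and $\mu_c$. Give the walls a fraction $1/T$ of the environments. Split the rest equally between the probes and copies of the *reference* environment $\langle0\rangle$. Each of these two groups has a fraction at least $1/3$. As before, the means affinely span and have norm $O_\lambda(\sqrt n)$.

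In the Integral case, take $a=2\mu_c$ and the witness $x$. In the reference environment, the logit is the Bayes logit plus independent noise of standard deviation at most $\rho$. So $R^{\rm ref}\le12\rho$. No environment has larger risk, and all but a fraction $2/T$ have exactly this risk. Hence $\mathrm{sd}\le12\rho\sqrt{2/T}\le\rho^2$ and $\mathrm{OPT}\le13\rho$. Lemma F.2 gives Failure.

In the Flat case, let $\theta$ be a minimizer. Its value is at most $R^*<1$, so $R\le1$ and $\mathrm{sd}\le\rho$. Since $R^{\rm ref}\le3$, Lemma F.1(d) bounds $v$ and $|m_{\rm ref}|$ in terms of $A$ and $B$.

Suppose that $Bw_0>\rho$, that is, $x_0>\rho/(2B^2)$. For each wall, Lemma F.1(d) gives $H\,h(x)_-\le R^{\langle h\rangle}+|m_{\rm ref}|$, and these risks have average at most $T$. For large $H$, the point $x/x_0$ therefore satisfies the hypothesis of flatness. So half of the probes have $m_e\ge m_{\rm ref}+Hx_0/(2T)$. For large $H$, their risks are at most $\rho$, by Lemma F.1(b). But $R^{\rm ref}\ge10\rho$, so

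$$\mathrm{sd}^2\ge\tfrac13\cdot\tfrac16\cdot(9\rho)^2>\rho^2,$$

a contradiction.

Thus $Bw_0\le\rho$, and $R^{\rm ref}\ge R^\circ(\theta)-\rho$. Since $|R^{\rm ref}-R|\le\sqrt3\,\mathrm{sd}$, we obtain

$$R^*\ge\mathrm{OPT}\ge R\ge R^\circ(\theta)-3\rho .$$

As $\lambda\to\infty$, Lemma F.3 gives $\mathrm{OPT}\to R^*$ and $\|\theta-\theta^*\|\to0$, uniformly over instances. By Chebyshev's inequality, all but an $o(1)$ fraction of the environments have risk $R^*+o(1)$. The risk is continuous in $(m_e,v)$ and strictly decreasing in $m_e$, so these environments have $m_e=2A+o(1)$. Hence they have $w\cdot\mu_e=o(1)$, and the reversed error is $\mathrm{err}^*+o(1)$. ∎

## F Technical Lemmas

**Lemma F.1.** *For every predictor and environment, writing $t=t_e$:*

*(a) $G_e$ has the sign of $t$, and*

$$\frac{e^{-v/8}}{100(1+v)^{3/2}}\,|t|\,e^{-t_+}\ \le\ |G_e|\ \le\ \min\{2|t|,\ e^{-v/8-t/2}\}.$$

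*(b) $R^e\le\min\{e^{-t},\ e^{-v/8-t/2}\}$.*

*(c) $G_e^2\le\max\{R^e,(R^e)^2\}$ and $R^e\le\log2+|G_e|$.*

*(d) $R^e\ge(m_e)_-$. If $m_e\le\gamma\sqrt v$, then $R^e\ge\sqrt v\,\mathbb E(Z-\gamma)_+$ and $R^e\ge Q(\gamma)\log2$.*

*Proof.* The case $\theta=0$ is immediate, so assume $v>0$.

(a) Write $\psi(s)=s/(1+e^s)=e^{-s/2}\chi(s)$, where $\chi(s)=s/(2\cosh(s/2))$ is odd and bounded by 1. Completing the square gives

$$G_e=e^{-v/8-t/2}\,\mathbb E\,\chi(t+\sqrt vZ).$$

The expectation is odd in $t$. For $t>0$, pairing $s$ with $-s$ shows that it equals

$$\int_0^\infty\chi(s)\big(1-e^{-2st/v}\big)\,\frac1{\sqrt v}\,\phi\Big(\frac{s-t}{\sqrt v}\Big)\,ds>0 .$$

Restrict the integral to $s=t+\sqrt vz$ with $0\le z\le(1+v)^{-1/2}$. There $\chi(s)\ge\frac s2e^{-t/2-1/2}$. Using $1-e^{-x}\ge x/(1+x)$, we also have

$$s\big(1-e^{-2st/v}\big)\ge\frac{2ts^2}{v+2s^2}\ge\frac{2tz^2}{1+2z^2}\ge\frac{2tz^2}3 .$$

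The integral is therefore at least $\frac19e^{-1/2}\phi(1)\,t\,e^{-t/2}(1+v)^{-3/2}$. This proves the lower bound for both signs of $t$. The upper bounds hold because $|\chi|\le1$, and because $\psi$ is 2-Lipschitz and $G_e$ vanishes at $t=0$.

(b) Take expectations in $\ell(s)\le e^{-s}$ and $\ell(s)\le e^{-s/2}$.

(c) The sum $\ell(s)+\psi(s)$ is the binary entropy of $1/(1+e^s)$. So $0\le R^e+G_e\le\log2$. For $s\ge0$ we have $\psi(s)^2\le s^2e^{-s}\ell(s)\le\ell(s)$. Hence $G_e\le\mathbb E\,\psi(S_e)_+\le\sqrt{R^e}$. Both claims follow.

(d) Take expectations in $\ell(s)\ge s_-$ and $\ell(s)\ge\mathbf 1\{s\le0\}\log2$. ∎

**Lemma F.2.** *A predictor $\theta\ne0$ has 0-1 risk at least $1-Q(m_e/\sqrt v-2\sqrt A)$ in the environment with mean $-\mu_e$. Consequently, its reversed error tends to 1 as $R(\theta)\to0$, at a rate depending only on $A$.*

*Proof.* After reversal, the mean of the signed logit is $2a\cdot\mu_c-m_e\le2\sqrt{Av}-m_e$. This gives the first claim. By Markov's inequality and Lemma F.1(d), all but a fraction $\sqrt R$ of the environments have $Q(m_e/\sqrt v)\le\sqrt R/\log2$. This gives the second. ∎

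**Lemma F.3.** *We have $R^\circ\ge R^*$. For every $\epsilon>0$ there is an $\epsilon'>0$, independent of $d_e$, such that $R^\circ(\theta)\le R^*+\epsilon'$ implies $\|\theta-\theta^*\|\le\epsilon$.*

*Proof.* When the environmental mean is zero, $\theta^*$ gives the true log-odds. It is therefore the unique minimizer of the continuous, coercive function $R^\circ$. Both $R^\circ(\theta)$ and $\|\theta-\theta^*\|$ depend only on $(a,\|w\|)$, so compactness in $\mathbb R^{d_c+1}$ gives the claim. ∎
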